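\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\var}{\mathsf{Var}\,}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathcal{I}}
\newcommand{\rk}{\operatorname{rank}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\begin{frontmatter}

\title{Resampling Exchangeable Accident Years in Claims Reserving: Sharp Coverage under Arbitrary Dependence within a Year}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bootstrap quantiles of a claims reserve are usually justified by a model for the dependence between development years. We give a finite-sample guarantee that needs no such model. Suppose that the accident years are exchangeable, $K$ of them are open, and $m\ge K$ are settled. Draw $K$ settled years without replacement, cut them into a triangle, and record the error of any reserving method applied to that triangle. The resulting $(1-\alpha)$-quantile is exceeded with unconditional probability at most $\alpha+\lambda x+(\e/x)^x$ for every $x>0$, where $\lambda=K/(m-K+1)$. The same bound holds for every function of $K$ future exchangeable observations, without moment or smoothness conditions.

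We also find the worst case. For fixed $\alpha$, as $K\to\infty$ and $K/m\to0$, the largest excess over $\alpha$ is asymptotic to $(1-\alpha)\lambda\min\{K,L/2\}$ for independent and identically distributed years, and to $(1-\alpha)\lambda\min\{K,L\}$ for exchangeable ones. Here $L=\log(1/\lambda)/\log\log(1/\lambda)$. No finite prediction bound can guarantee a level below $K/(m+K)$. Older years that are not yet settled cost an explicit additional term.
\end{abstract}

\begin{keyword}
claims reserving \sep reserve distribution \sep dependence \sep resampling \sep exchangeability \sep finite-sample coverage
\end{keyword}

\end{frontmatter}

\section{Introduction}
The capital of a non-life insurer depends on a high quantile of its outstanding claims. In practice, this quantile often comes from a bootstrap, see \cite{EV2002}.

\cite{PO2014} objected that the usual residual bootstraps treat consecutive development years as independent. They proposed to fit a Markov copula to the residuals and to resample from it. Their theory concerns the parameter estimates, and it leaves open how often the resulting quantile is exceeded. For the Mack bootstrap, \cite{SJ2024} proved that the conditional law of the dominating process error is reproduced asymptotically. This needs Mack's assumptions and a correct parametric family for the development factors, and it generally fails under a wrong family.

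The aim of this paper is a finite-sample answer that holds for \emph{every} dependence structure within an accident year. We resample whole accident years, so that no copula has to be chosen. The idea is not new: \cite{R2012} resamples complete histories of individual claims, and drawing without replacement is the subsampling of \cite{PR1994}. The question is what such a procedure guarantees.

In general terms, one predicts a function of $K$ future observations by the $(1-\alpha)$-quantile of its values on all $K$-tuples of $m$ past observations. For $K=1$ this is, up to rounding, conformal prediction \citep{VGS2005}. For larger $K$, we know of three general ways to bound the probability that the quantile is exceeded.
\begin{itemize}
\item A comparison with the exact permutation $p$-value gives $\alpha+O(K^2/m)$.
\item For independent observations, the variance bound for $U$-statistics \citep{H1948} leads to $\alpha+O(\sqrt{K/m})$.
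\item Averaging conformal $p$-values over partitions into blocks gives $2\alpha+O(K/m)$ \citep{Ru1982}.
\end{itemize}
Higher accuracy of bootstrap prediction has been derived under smoothness conditions \citep{BBO1990,MT1996}. Exact validity is available from other constructions. One may use a single partition into blocks, which is arbitrary and can be inefficient (Section~\ref{sec:example}). For monotone functions of scalar scores, there is the rank-based method of \cite{LTD2024}. Conformal bounds for a single future insurance claim are studied by \cite{Hong2026}.

We prove that, under exchangeability alone, the excess over $\alpha$ is at most of order
\[
\frac Km\cdot\frac{\log(m/K)}{\log\log(m/K)}\qquad\text{as }K/m\to0 .
\]
The resampling distribution itself is in general accurate only to order $\sqrt{K/m}$, so the error in coverage is nearly the square of that. The logarithmic factor cannot be removed when $K$ is at least as large as it, even for sums of independent payments. For $K\to\infty$ we determine the leading constant.

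There are two restrictions. The probabilities are unconditional, that is, they average over settled and open years. The guarantee is informative only if the settled years greatly outnumber the open ones, and we show that every method free of distributional assumptions shares this requirement.

Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:model} defines the resampling quantile. The finite-sample bound is proved in Section~\ref{sec:finite} and the worst case is found in Section~\ref{sec:sharp}. Section~\ref{sec:reserves} applies the results to run-off triangles, and Section~\ref{sec:example} illustrates their size.

\section{Claims Reserving Notation}\label{sec:notation}
Let $Y_{i,j}$ be the cumulative claims of accident year $i\in\{1,\dots,n\}$ after $j$ development years. It is observed if $i+j\le n+1$. Let $Y_{i,\infty}$ be the amount at the horizon of interest, which may be development year $n$ or the final settlement. The $i$th \emph{row} is $Z_i=(Y_{i,1},Y_{i,2},\dots,Y_{i,\infty})$, and the total reserve is
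\[
R=\sum_{i=1}^n\left(Y_{i,\infty}-Y_{i,n+1-i}\right).
\]
Write $n=m+K$ with $1\le K\le m$. The first $m$ rows are called \emph{old} and the last $K$ rows \emph{young}. The old rows are \emph{settled} if $Y_{i,\infty}=Y_{i,n+1-i}$ for all $i\le m$. In that case $R$ is a function of the young rows. Throughout,
\[
\lambda=\frac{K}{m-K+1},\qquad (l)_d=l(l-1)\cdots(l-d+1),
\]
and $\ind$ denotes an indicator.

\section{Exchangeable Rows and Their Resampling}\label{sec:model}
Until Section~\ref{sec:reserves}, the rows may take values in any measurable space.

\paragraph{Assumption E} The joint law of $Z_1,\dots,Z_n$ is invariant under permutations.

\medskip
Nothing is assumed about the law within a row. The assumption covers identically distributed independent rows with any serial copula, Markov or not. It also covers rows containing several dependent lines of business.

A \emph{tuple} is an ordered list $I=(i_1,\dots,i_K)$ of distinct elements of $\{1,\dots,n\}$, and $Z_I=(Z_{i_1},\dots,Z_{i_K})$. A \emph{score} is a real measurable function $h$ of $K$ rows. It need not be symmetric.

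\begin{definition}[Resampling quantile]
Let $W=h(Z_{m+1},\dots,Z_n)$ and $0\le\alpha<1$. Among the $(m)_K$ values $h(Z_I)$, where $I$ runs over the tuples of old rows, let $\widehat q_\alpha$ be the $(\lfloor\alpha(m)_K\rfloor+1)$th largest. Let $\widehat p$ be the fraction of these values that are at least $W$.
\end{definition}

Thus $W>\widehat q_\alpha$ if and only if $\widehat p\le\alpha$.

Let $J$ be uniform on the $Q=(n)_K$ tuples and independent of $Z=(Z_1,\dots,Z_n)$. For a function $g$ on the tuples, let $\bar g$ be its mean, and let $Tg(J)$ be its mean over the tuples disjoint from $J$. Fix a value $z$ of $Z$. Let $p(J)$ be the fraction of the tuples $I$ disjoint from $J$ that have $h(z_I)\ge h(z_J)$. Assumption~E gives
\begin{equation}\label{sym}
\P(W>\widehat q_\alpha)=\E\pi(Z),\qquad\text{where }\pi(z)=\P(p(J)\le\alpha).
\end{equation}

Rank the tuples $1,\dots,Q$ by decreasing score, breaking ties lexicographically. For $0\le t\le1$, put
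\[
g_t(I)=\min\{1,(tQ+1-\rk I)_+\}.
\]
This is the indicator of the top fraction $t$, with at most one fractional value, and $\bar g_t=t$. We say that there are \emph{no ties} if disjoint tuples have different scores. Directly from the definitions,
\begin{align}
\rk J>tQ&\quad\Longrightarrow\quad p(J)\ge Tg_t(J),\label{below}\\
\rk J\le tQ\text{ and no ties}&\quad\Longrightarrow\quad p(J)\le Tg_t(J).\label{above}
\end{align}

\section{Coverage in Finite Samples}\label{sec:finite}
Deleting the $K$ rows of $J$ can change a mean over tuples by an amount of order $K\lambda$. The next lemma shows that the typical change is only of order $\lambda$, with Poisson tails. Its proof combines an exposure martingale with the method of \cite{B1962} and \cite{F1975}. Martingales on disjoint sets are used for a related purpose by \cite{FK2022}.

Put $\psi(u)=\e^u-1-u$. Bennett's inequality states that a centered variable $\xi\le b$ satisfies
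\begin{equation}\label{bennett}
\E\e^{\vartheta\xi}\le\exp\{\psi(\vartheta b)\,\E\xi^2/b^2\},\qquad\vartheta\ge0.
\end{equation}

\begin{lemma}[Deleting a random tuple]\label{lem}
Let $g$ take values in $[0,1]$. Let $x>0$, $0<c\le1$, and $a=\bar g-c\lambda x$. Assume that $c=1$ or $c\ge1-a$. Then
\[
\P(Tg(J)\le a)\le\left(\frac{\e\bar g}{cx}\right)^x .
\]
If $x>K$, this probability is zero.
\end{lemma}

\begin{proof}
We may assume $a\ge0$. Let $M_i$ be the mean of $g$ over the tuples avoiding the first $i$ entries of $J$. Then $M_0=\bar g$ and $M_K=Tg(J)$.

Fix $i<K$ and condition on the first $i$ entries. There remain $l=n-i$ indices. Let $I$ be a uniform tuple of them, and put $d(k)=\E[g(I)\mid k\in I]-M_i$. The average of $d(k)$ over the remaining indices is zero. Since $\P(k\in I)=K/l$, the choice of $k$ as the next entry gives
\[
M_{i+1}-M_i=-\frac{K}{l-K}\,d(k),\qquad\frac K{l-K}\le\lambda .
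\]
Hence $(M_i)$ is a martingale, and $M_i-M_{i+1}\le\lambda(1-M_i)$.

Let $\delta$ be the average of $d(k)^2$, and put $S=\sum_{k\in I}d(k)$. The covariance of $g(I)$ and $S$ equals $K\delta$. Also $\var S\le K\delta$, because the sampling is without replacement. The Cauchy--Schwarz inequality yields $K\delta\le\var g(I)\le M_i(1-M_i)$. So the conditional variance of the increment is at most $\lambda^2M_i(1-M_i)/K$.

Stop the martingale when it first enters $[0,a]$, keeping the notation $M_i$. Before that time, $1-M_i\le c$. With $b=c\lambda$, the stopped martingale therefore has decrements at most $b$ and conditional variances at most $b^2M_i/(cK)$. In particular, it cannot reach $[0,a]$ if $x>K$.

Fix $\theta>0$ and put $\Delta=\psi(\theta b)/(cK)$. By \eqref{bennett}, for $0\le\vartheta\le\theta$,
\[
\E\,\e^{-\vartheta M_{i+1}}\le\E\,\e^{-(\vartheta-\Delta)M_i}.
\]
If $\theta\ge K\Delta$, we iterate this $K$ times and apply Markov's inequality:
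\[
\P(Tg(J)\le a)\le\exp\{\theta a-(\theta-K\Delta)\bar g\}=\exp\{-\theta bx+\bar g\,\psi(\theta b)/c\}.
\]
If $\theta<K\Delta$, the right-hand side is at least one, so the bound holds in either case. The assertion is trivial if $cx\le\bar g$. Otherwise take $\theta b=\log(cx/\bar g)$ and use $\psi(u)\le\e^u$.
\end{proof}

Define
\[
\eta(\lambda)=\inf_{x>0}\{\lambda x+(\e/x)^x\}.
\]

\begin{theorem}[Finite-sample coverage]\label{thm:finite}
Let Assumption~E hold, let $h$ be any score, and let $0\le\alpha<1$.
\begin{enumerate}
\item[(i)] For all $x>0$ and $1-\alpha\le c\le1$, with $t=\alpha+c\lambda x$,
\[
\P(W>\widehat q_\alpha)\le t+\left(\frac{\e t}{cx}\right)^x .
\]
\item[(ii)] $\P(W>\widehat q_\alpha)\le\alpha+\min\{\eta(\lambda),(1-\alpha)\lambda K\}$.
\item[(iii)] If there are almost surely no ties, then
\[
\P(W>\widehat q_\alpha)\ge\alpha-\min\{\eta(\lambda),\lambda K\}.
\]
\end{enumerate}
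The same bounds hold for $\pi(z)$ at every $z$ (in (iii), at every $z$ without ties).
\end{theorem}

\begin{proof}
By \eqref{sym}, it suffices to bound $\pi(z)$. We may assume $t\le1$. At most a fraction $t$ of the tuples have rank at most $tQ$, so \eqref{below} gives
\[
\pi(z)\le t+\P(Tg_t(J)\le\alpha).
\]
Lemma~\ref{lem} with $a=\alpha$ proves (i). For (ii), take first $c=1$, and then $c=1-\alpha$ with $x\downarrow K$. In the absence of ties, replacing $h$ by $-h$ turns $p(J)$ into $1-p(J)$. So (iii) follows for $\alpha>0$ from (ii) at level $1-\alpha$, and it is trivial for $\alpha=0$.
\end{proof}

Drawing without replacement is essential at this level of generality. Take independent rows with an atomless law on $\mathbb{R}$, and let $h$ indicate that its $K$ arguments are distinct. Then $W=1$. A resample drawn with replacement has score one with probability at most $\exp\{-K(K-1)/(2m)\}$. Its quantile is thus exceeded almost surely once $K(K-1)\ge2m\log(1/\alpha)$.

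\section{The Worst Case}\label{sec:sharp}
Let $\mathcal{E}_{\rm ex}$ be the supremum of $\P(W>\widehat q_\alpha)-\alpha$ over all scores and all exchangeable rows. Let $\mathcal{E}_{\rm iid}$ be the supremum over all scores and all independent and identically distributed rows. Put
\[
L=\frac{\log(1/\lambda)}{\log\log(1/\lambda)} .
\]

\begin{theorem}[Exact size of the coverage error]\label{thm:sharp}
Fix $0<\alpha<1$, and let $K\to\infty$ and $K/m\to0$. Then
\[
\mathcal{E}_{\rm iid}\sim(1-\alpha)\lambda\min\{K,L/2\},\qquad
\mathcal{E}_{\rm ex}\sim(1-\alpha)\lambda\min\{K,L\}.
\]
Both relations remain true if the rows are restricted to bounded non-negative random variables and $h$ is their sum.
\end{theorem}

The proof fills the rest of this section. All error terms are uniform in the score and in the law of the rows, but may depend on $\alpha$ and on a small fixed $\eps>0$.

For fixed $C,y>0$, we have $(C/(yL))^{yL}=\lambda^{y+o(1)}$. Hence Lemma~\ref{lem} with $c=1$ has two consequences for functions with values in $[0,1]$. Applied to $g$ and $1-g$, it gives
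\begin{equation}\label{any}
\P(|Tg(J)-\bar g|\ge2\lambda L)=o(\lambda).
\end{equation}
For fixed $\kappa>0$, it also gives
\begin{equation}\label{small}
\bar f=O(\lambda^\kappa)\quad\Longrightarrow\quad\P\big(Tf(J)\le\bar f-2\lambda/\kappa\big)=O(\lambda^2).
\end{equation}

Theorem~\ref{thm:finite}(i), with $c=1-\alpha$ and $x=(1+\eps)L$, and Theorem~\ref{thm:finite}(ii) already prove the upper bound for $\mathcal{E}_{\rm ex}$. They also show that $\mathcal{E}_{\rm iid}\le(1-\alpha)\lambda K$.

\subsection{Upper Bound for Independent Rows}
A large error requires that rare tuples lie very close to the resampling quantile. With independent rows this quantile fluctuates, and the fluctuation halves the constant.

We use the following bound of \citet[Theorem~2.1]{CS2007}. Let $X_1,\dots,X_m$ be independent. Let $\xi_i$ be centered functions of $X_i$ with $\sum_i\E\xi_i^2=1$. Let $\Gamma$ be a function of all the variables, and let $\Gamma_i$ be a function of those other than $X_i$. Then the Kolmogorov distance of $\sum_i\xi_i+\Gamma$ from the standard normal law is at most an absolute constant times
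\begin{equation}\label{cs}
\sum_i\E|\xi_i|^3+(\E\Gamma^2)^{1/2}+\Big(\sum_i\E(\Gamma-\Gamma_i)^2\Big)^{1/2}.
\end{equation}
The last two terms come from theirs by the Cauchy--Schwarz inequality.

\begin{proof}[Proof of the upper bound for $\mathcal{E}_{\rm iid}$]
\emph{Step 1: a uniform score.} Attach an independent uniform variable $u_i$ to every row. For a tuple $I$ with score $w$, put $V_I=\P(W>w)+u_{i_1}\P(W=w)$. Then $V_I$ is uniform on $(0,1)$, and $V_I<V_J$ implies $h(Z_I)\ge h(Z_J)$. Disjoint tuples almost surely have different values of $V$. Replacing $h$ by $-V$ can thus only decrease $p(J)$, and we make this replacement.

Let $U_n(v)$ be the fraction of all tuples with $V_I\le v$. Let $U_m(v)$ be the same fraction among the tuples disjoint from $J$, so that $p(J)=U_m(V_J)$. Both are $U$-statistics with mean $v$. Their kernel $k_v$ is the average of $\ind\{V\le v\}$ over the orderings of its arguments. Put
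\[
\varphi_v(z)=\E k_v(z,Z_2,\dots,Z_K)-v,\qquad\nu_v=K\E\varphi_v(Z_1)^2 .
\]
By the decomposition of \cite{H1948}, such a $U$-statistic of $l$ rows is its mean plus orthogonal components of degrees $d=1,\dots,K$. The first component is $(K/l)\sum_i\varphi_v(Z_i)$. The $d$th has variance
\begin{equation}\label{hoeff}
w_d\frac{(K)_d}{(l)_d},\qquad\text{where }w_d\ge0,\quad w_1=\nu_v,\quad\sum_dw_d=\var k_v\le1.
\end{equation}
For $l\ge m$, the ratio $(K)_d/(l)_d$ is at most $\lambda^d$.

\emph{Step 2: localization.} Fix $0<\eps<1/6$ and put
\[
x=(\tfrac12+3\eps)L,\quad t=\alpha+(1-\alpha)\lambda x,\quad t_1=\alpha+2\lambda L,\quad\rho=\lambda^{1/3},\quad v_0=\alpha-\rho .
\]
Let $A=\{p(J)\le\alpha,\ \rk J>tQ\}$. Since $\P(W>\widehat q_\alpha)\le t+\P(A)$, it suffices to show that $\P(A)=o(\lambda L)$.

Apply \eqref{below} and \eqref{any} to $g_t$ and $g_{t_1}$. Outside an event of conditional probability $o(\lambda)$ given $Z$, the event $A$ implies
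\begin{equation}\label{band}
\alpha-2\lambda L\le p(J)\le\alpha,\qquad tQ<\rk J\le t_1Q .
\end{equation}
In particular, $\P(A\mid Z)\le3\lambda L$.

Let $G$ be the event that $|U_n(v)-v|\le\rho/2$ at both points $v=\alpha\pm\rho$. By \eqref{hoeff} and Chebyshev's inequality, $\P(G^c)=O(\lambda^{1/3})$. Hence $\P(A\cap G^c)=o(\lambda L)$.

On $G$ we have $U_n(\alpha-\rho)<t<t_1<U_n(\alpha+\rho)$. So \eqref{band} implies $|V_J-\alpha|\le\rho$. Moreover, $g_t=\ind\{V\le v_0\}+f$ with $0\le f\le1$ and $\bar f\le2\rho$. On $A$ we have $Tg_t(J)\le\alpha$. By \eqref{small}, outside a further event of probability $O(\lambda^2)$, it follows on $A\cap G$ that
\begin{equation}\label{gap}
U_n(v_0)-U_m(v_0)\ge(1-\alpha)\lambda x-6\lambda .
\end{equation}

\emph{Step 3: linearization.} Put $S=\sum_{i\in J}\varphi_{v_0}(Z_i)$. The component of degree one of $U_n(v_0)-U_m(v_0)$ is
\[
\frac KnS-\frac{K^2}{mn}\sum_{i\notin J}\varphi_{v_0}(Z_i).
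\]
Its second term has variance at most $\lambda^3$. Each component of $U_n$ is the conditional expectation, given $Z$, of the corresponding component of $U_m$. The components of degree $d\ge2$ of the difference therefore have total variance
\[
\sum_{d\ge2}w_d\frac{(K)_d}{(m)_d}\left(1-\frac{(m)_d}{(n)_d}\right)\le\max_{d\ge2}\lambda^d\cdot d\lambda\le2\lambda^3 .
\]
Thus $U_n(v_0)-U_m(v_0)$ differs from $KS/n$ by at most $\lambda$, outside an event of probability $3\lambda$. Since $K/n\le\lambda$, inequality \eqref{gap} then gives $S\ge(1-\alpha)x-7$.

Put $b=1-v_0$ and $y=(\frac12+2\eps)L$. Eventually $(1-\alpha)x-7\ge by$. Collecting the exceptional events, we obtain
\begin{equation}\label{three}
\P(A)\le\P\big(S\ge by,\ |V_J-\alpha|\le\rho,\ \alpha-2\lambda L\le U_m(V_J)\le\alpha\big)+o(\lambda L).
\end{equation}
The summands of $S$ are independent, centered, and at most $b$, and $\var S=\nu_{v_0}$. Hence \eqref{bennett} yields
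\begin{equation}\label{tailS}
\P(S\ge by)\le\left(\frac{\e\nu_{v_0}}{b^2y}\right)^y\le\lambda^{1/2+2\eps+o(1)}.
\end{equation}
If $\nu_{v_0}\le\lambda^\eps$, the middle expression is $o(\lambda)$, and the proof is complete.

\emph{Step 4: anti-concentration.} Suppose that $\nu_{v_0}>\lambda^\eps$, and let $|v-\alpha|\le\rho$. The decomposition of the kernel $k_v-k_{v_0}$ gives
\[
|\sqrt{\nu_v}-\sqrt{\nu_{v_0}}|^2\le\E(k_v-k_{v_0})^2\le2\rho .
\]
So $\nu_v\ge\lambda^\eps/2$, and $s^2:=\nu_vK/m\ge\lambda^{1+\eps}/4$.

Write $(U_m(v)-v)/s=\sum_{i\notin J}\xi_i+\Gamma$, where $\xi_i=K\varphi_v(Z_i)/(ms)$. Let $\Gamma_i$ be $\Gamma$ with $Z_i$ integrated out. Then $|\xi_i|\le\lambda/s$, and by \eqref{hoeff},
\[
\E\Gamma^2\le\sum_i\E(\Gamma-\Gamma_i)^2=s^{-2}\sum_{d\ge2}d\,w_d\frac{(K)_d}{(m)_d}\le\frac{2\lambda^2}{s^2}.
\]
The quantity \eqref{cs} is therefore $O(\lambda/s)$. Consequently,
\[
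\P(\alpha-2\lambda L\le U_m(v)\le\alpha)=O(\lambda L/s)=O(L\lambda^{1/2-\eps/2}).
\]
The variables $S$ and $V_J$ are functions of the rows in $J$, and the process $U_m$ is a function of the other rows. Conditioning on $J$ and $Z_J$, we may multiply the last bound by \eqref{tailS}. The probability on the right of \eqref{three} is thus at most $\lambda^{1+3\eps/2+o(1)}$. Finally, let $\eps\downarrow0$.
\end{proof}

\subsection{Lower Bounds}
We construct sums that land at the critical quantile only if they contain unusually many large terms. These terms are then missing from the old rows, which makes the resampled quantile too low.

\begin{proof}[Proof of the lower bounds]
Fix a small $\eps>0$. Put $\gamma=1-\eps$ in the exchangeable case and $\gamma=\frac12-\eps$ in the independent case. Let
\[
x=\min\{K-1,\lfloor(\gamma-2\eps)L\rfloor\},
\]
so that $x\to\infty$. Each row is \emph{high}, \emph{neutral}, or \emph{low}, with base value $1$, $0$, or $\frac12-x$, respectively. To the base value we add an independent uniform variable on $[0,1/(4K)]$. The score is the sum, and there are almost surely no ties. Adding $x$ to every row makes the rows non-negative and does not change $\pi$.

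Let $s_+$ and $s_-$ be the numbers of high and low rows among all $n$. Let $X_+$ and $X_-$ be their numbers in a tuple. Call a tuple \emph{upper} if its base sum $X_+-(x-\frac12)X_-$ is at least $1$, and \emph{critical} if that sum equals $\frac12$. The upper tuples rank first and the critical tuples rank next. Let $\tau$ and $\omega$ be their respective fractions. An upper tuple has $X_+\ge1$, and a critical tuple has $X_+\ge x$. Every tuple with $X_+\ge1$ and $X_-=0$ is upper.

Call a sample $z$ without ties \emph{good} if
\[
\lambda^\eps/2\le Ks_-/n\le2\lambda^\eps,\qquad\alpha-\lambda^\gamma\le\tau\le\alpha-2\lambda L .
\]
We first show that every good sample satisfies
\begin{equation}\label{good}
\pi(z)\ge t-o(\lambda),\qquad\text{where }t=\alpha+(1-\eps)(1-\alpha)\lambda x .
\end{equation}
In Steps 1 and 2, probabilities refer to a uniform tuple, with $z$ fixed.

\emph{Step 1: there are enough critical tuples.} We have $\P(X_-\ge1)\le2\lambda^\eps$. Hence
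\[
P_{00}:=\P(X_+=X_-=0)\ge1-\alpha-o(1).
\]
Further, $Ks_+/n\ge\tau\ge\alpha/2$, and $(1-K/n)^{s_+}\ge P_{00}$ gives $s_+=O(1/\lambda)$. We use the hypergeometric formula together with $\binom{s}{x}\ge(s/x)^x$ and $(K)_r\ge(K/\e)^r$. This gives
\begin{align*}
\omega\ge\P(X_+=x,X_-=1)&\ge P_{00}\binom{s_+}{x}s_-\frac{(K)_{x+1}}{n^{x+1}}\\
&\ge P_{00}\left(\frac{\alpha}{2\e x}\right)^x\frac{\lambda^\eps}{2\e}\ge\lambda^{\gamma-\eps+o(1)}.
\end{align*}
Therefore $\tau<t<\tau+\omega$. It follows that
\[
g_t=\ind\{X_+\ge1\}-f,\qquad0\le f\le\ind\{X_-\ge1\}.
\]

\emph{Step 2: deleting a critical tuple.} The fraction of tuples avoiding $s$ given rows out of $l$ is $P(l,s)=\prod_{i=0}^{s-1}(1-K/(l-i))$. Since $s_+=O(1/\lambda)=o(m)$,
\[
\frac{P(m,s_+-x)}{P(m,s_+)}\ge1+\frac{xK}m,\qquad
\frac{P(m,s_+)}{P(n,s_+)}=\prod_{i=0}^{s_+-1}\left(1-\frac{K^2}{(m-i)^2}\right)=1-O(\lambda).
\]
A critical tuple $J$ contains at least $x$ high rows, and $P(n,s_+)\ge P_{00}$. So its deletion lowers the mean of $\ind\{X_+\ge1\}$ by at least $(1-\alpha-o(1))\lambda x-O(\lambda)$.

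By \eqref{small}, $Tf(J)\ge\bar f-O(\lambda)$ outside a fraction $O(\lambda^2)$ of all tuples. As $x\to\infty$, every critical $J$ outside this fraction eventually satisfies
\[
Tg_t(J)\le t-(1-\alpha-o(1))\lambda x+O(\lambda)\le\alpha .
\]
If also $\rk J\le tQ$, then $p(J)\le\alpha$ by \eqref{above}.

For upper $J$, relations \eqref{above} and \eqref{any} give $p(J)\le Tg_\tau(J)\le\tau+2\lambda L\le\alpha$, outside a fraction $o(\lambda)$ of all tuples. Every tuple of rank at most $tQ$ is upper or critical, and $1/Q=o(\lambda)$. This proves \eqref{good}.

\emph{Step 3: exchangeable rows.} Take $s_-=\lceil\lambda^\eps n/K\rceil$, and turn the remaining rows from neutral to high one at a time. The fraction $\tau$ starts at zero, ends at $1-o(1)$, and increases by at most $K/n\le\lambda$ in each step. Some value of $s_+$ therefore gives a good sample. Assign these types to the rows in uniformly random order. Then \eqref{sym} and \eqref{good} give $\mathcal{E}_{\rm ex}\ge t-\alpha-o(\lambda)$.

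\emph{Step 4: independent rows.} Let each row be low with probability $\lambda^\eps/K$. By continuity, choose the probability of a high row so that $\E\tau=\alpha-\lambda^\gamma/2$. The $U$-statistic $\tau$ has variance at most $\lambda=o(\lambda^{2\gamma})$, and $s_-$ is binomial with mean tending to infinity. Hence the sample is good with probability $1-o(1)$. For the other samples, Theorem~\ref{thm:finite}(iii) gives $\pi(z)\ge\alpha-O(\lambda\min\{K,L\})=\alpha-O(\lambda x)$. Thus $\mathcal{E}_{\rm iid}\ge t-\alpha-o(\lambda x)$.

Letting $\eps\downarrow0$ completes the proof of Theorem~\ref{thm:sharp}.
\end{proof}

These sums are reserves. If each accident year makes a single payment, in development year $K+1$, then $R$ is the sum of the payments of the young rows.

\section{Prediction of Reserves}\label{sec:reserves}
A tuple $I$ determines the triangle
\[
\mathcal{D}(I)=\{Y_{i_k,j}:1\le k\le K,\ j\le K+1-k\}.
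\]
For $I_0=(m+1,\dots,n)$, this is the observed triangle of the young rows.

A \emph{reserving method} is a pair of measurable functions of such a triangle: a real prediction $\mu$ and a scale $\sigma>0$. They may come from the chain ladder, from the copula procedure of \cite{PO2014}, or from any other model, right or wrong. The model is refitted on every resampled triangle. Algorithm~\ref{alg} calibrates the method using observed amounts only.

\begin{algorithm}[!htb]
\caption{Upper prediction bound for the total reserve.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Run-off triangle, integer $1\le K\le n/2$, method $(\mu,\sigma)$, integers $1\le r\le B$.
\ENSURE Bound $\widehat R_\alpha$ at nominal level $\alpha=r/(B+1)$.
\FOR{$l=1$ \TO $B$}
\STATE draw a tuple $I$ of old rows uniformly, independently of earlier draws
\STATE $R^*\leftarrow\sum_{k=1}^K(Y_{i_k,n+1-i_k}-Y_{i_k,K+1-k})$
\STATE $W_l^*\leftarrow\{R^*-\mu(\mathcal{D}(I))\}/\sigma(\mathcal{D}(I))$
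\ENDFOR
\STATE $q^*\leftarrow$ the $r$th largest of $W_1^*,\dots,W_B^*$
\STATE $\widehat R_\alpha\leftarrow\mu(\mathcal{D}(I_0))+\sigma(\mathcal{D}(I_0))\,q^*$
\end{algorithmic}
\end{algorithm}

The old rows need not be settled. Their total outstanding amount is
\[
O_K=\sum_{i=1}^m|Y_{i,\infty}-Y_{i,n+1-i}|.
\]

\begin{corollary}[Coverage in a run-off triangle]\label{cor}
Under Assumption~E, for every reserving method,
\[
\P(R>\widehat R_\alpha)\le\alpha+\eta(\lambda)+\P(O_K>0).
\]
If $\sigma\equiv1$, then for every loading $b\ge0$,
\[
\P(R>\widehat R_\alpha+2b)\le\alpha+\eta(\lambda)+\P(O_K>b).
\]
\end{corollary}

\begin{proof}
Put $R(I)=\sum_k(Y_{i_k,\infty}-Y_{i_k,K+1-k})$ and take the score
\[
h(Z_I)=\{R(I)-\mu(\mathcal{D}(I))\}/\sigma(\mathcal{D}(I)).
\]
Consider the ideal algorithm that uses $R(I)$ in place of $R^*$. Given the rows, the number of resampled scores that are at least $W$ is binomial with parameters $B$ and $\widehat p$. So $W$ exceeds the $r$th largest of them with probability $\P(\widehat p<\beta)$, where $\beta$ is the $r$th smallest of $B$ independent uniform variables. By Theorem~\ref{thm:finite}(ii), this is at most $\E\beta+\eta(\lambda)=\alpha+\eta(\lambda)$.

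If $O_K=0$, the two algorithms agree and $R=R(I_0)$. In general, $|R-R(I_0)|\le O_K$. Also $|R^*-R(I)|\le O_K$ for every draw, since no row is drawn twice. When $\sigma\equiv1$, the actual and ideal bounds therefore differ by at most $O_K$.
\end{proof}

Suppose that the law of a row does not depend on $n$, and let $D$ be the development year from which $Y_{i,j}$ stays equal to $Y_{i,\infty}$. Then $\P(O_K>0)\le\E(D-K-1)_+$. If $\E D<\infty$, every choice with $K\to\infty$ and $K/n\to0$ is asymptotically valid. If $D$ has an exponential tail, a large enough multiple of $\log n$ for $K$ gives an excess of order $(\log n)^2/(n\log\log n)$.

Claims generated by decay curves may never settle exactly. If $\sum_j\E|Y_{1,\infty}-Y_{1,j}|<\infty$, then $\E O_K\to0$ as $K\to\infty$. With $\sigma\equiv1$ and $K/n\to0$, any fixed positive loading then gives asymptotic validity.

The need for a small ratio $K/n$ is not specific to resampling. The following argument is the usual one for distribution-free tolerance limits.

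\begin{proposition}[A limit for all methods]\label{prop}
Let $\widehat R$ be any finite, possibly randomized, function of the run-off triangle. Consider independent and identically distributed bounded non-decreasing rows that settle by development year $K+1$. The supremum of $\P(R>\widehat R)$ over their laws is at least $K/n$.
\end{proposition}

\begin{proof}
Let row $i$ make one payment $\xi_i$, in development year $K+1$. The triangle then reveals only $\xi_1,\dots,\xi_m$. Fix an integer $M>n^2$ and choose $0<a_1<\dots<a_M$ inductively. Take $a_{l+1}$ so large that $\P(\widehat R\ge a_{l+1})\le1/M$ for each of the finitely many triangles with payments in $\{a_1,\dots,a_l\}$.

Let the $\xi_i$ be uniform on $\{a_1,\dots,a_M\}$. They are distinct with probability at least $1-n^2/M$. In that case, the largest belongs to a young row with probability $K/n$. Thus
\[
\P(R>\widehat R)\ge(K/n)(1-n^2/M)(1-1/M).
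\]
Let $M\to\infty$.
\end{proof}

For settled old rows, the level $K/n$ is attained by $\widehat q_0$. Indeed, two disjoint tuples cannot both have $p(J)=0$. By the theorem of \cite{EKR1961}, a pairwise intersecting family contains at most a fraction $K/n$ of the $K$-subsets of an $n$-set, when $n\ge2K$. Theorem~\ref{thm:finite} can be read as an approximate extension of this fact to positive $\alpha$.

\section{Numerical Illustration}\label{sec:example}
Assume that the old rows are settled, and take $c=1$ and $x=2$ in Theorem~\ref{thm:finite}(i). Then
\[
\P(W>\widehat q_\alpha)\le t+1.85\,t^2,\qquad t=\alpha+2\lambda .
\]
The nominal level $\alpha=0.00495-2\lambda$ therefore guarantees $99.5\%$ coverage. It is available for every $K$ once $m\ge406K$, while Proposition~\ref{prop} shows that every finite bound needs $m\ge199K$. For $K=1000$ and $m=10^6$, the nominal level is about $0.00295$. In this case $K^2/m=1$ and $\sqrt{K/m}\approx0.03$, so the first two bounds of the introduction give no guarantee at $99.5\%$.

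Averaging over all tuples can be much more precise than splitting the old rows into $\lfloor m/K\rfloor$ blocks. Let $W$ be a sum of independent standard normal rows, and estimate its tail probability at the true $(1-\alpha)$-quantile. The blocks give variance $\alpha(1-\alpha)/\lfloor m/K\rfloor$. By \eqref{hoeff}, the complete average has variance asymptotic to $\phi(z_\alpha)^2K/m$ as $K\to\infty$ and $K/m\to0$. Here $\phi$ is the standard normal density and $z_\alpha$ its upper $\alpha$-quantile. For $\alpha=0.005$, the second variance is about $24$ times smaller.

\section{Conclusions and Discussion}
For exchangeable accident years with settled old rows, resampling whole years without replacement is valid in finite samples up to an error slightly larger than $K/m$. This holds for every dependence structure within a year and every reserving method applied to the young triangle. Theorem~\ref{thm:sharp} gives the exact asymptotic size of the worst error. Theorems~\ref{thm:finite} and~\ref{thm:sharp} apply to any function of a future batch of exchangeable observations.

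The guarantee is not conditional on the observed triangle. Such guarantees are in general unavailable without further assumptions, see \cite{BCRT2021}. Exchangeability excludes calendar year effects and trends in volume, unless they have been removed beforehand. The method $(\mu,\sigma)$ may use external data that are independent of the rows, but it may not be tuned on the rows that are resampled.

Finally, Proposition~\ref{prop} shows that no distribution-free $99.5\%$ bound exists for a triangle with eleven accident years, the size analyzed by \cite{PO2014}. For data of that size, model assumptions such as theirs cannot be avoided. The present results show how long a history is needed to do without them.

\end{document}
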